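# Shape-Constrained Quantile Regression without a Sieve: Cube-Root Asymptotics for First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Valuations in a first-price auction depend on the derivative of the bid quantile function. In quantile regression models, this derivative is estimated with a bandwidth or a polynomial sieve. Kono (2025) adds to the sieve the restriction that bidding is monotone, and proves consistency. We ask whether the restriction can do the smoothing alone.

It can, in a correctly specified linear model with bounded covariates of fixed dimension, twice continuously differentiable bid coefficients, and valuation quantiles whose slope is bounded away from zero. With $n$ bids and no sieve, the estimated valuation coefficients attain the minimax rates $n^{-1/3}$ at an interior quantile and $(\log n/n)^{1/3}$ on compact subintervals of $(0,1)$. The limit law is that of a slope of the least squares projection of a vector Brownian motion with parabolic drift onto the functions that are convex at every covariate value.

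The same results hold for every polynomial degree of at least $n^{1/2+\delta}$, where $\delta>0$. When the restriction is imposed on a polytope, they yield confidence intervals that need neither a bandwidth nor a variance estimate.

## 1 Introduction

In a first-price auction, the gap between a valuation and the corresponding bid is proportional to the slope of the bid quantile function. Linear quantile regression lets this function depend on auction characteristics. However, the estimator of Koenker and Bassett (1978) (KB) is a step function of the quantile index, so it has no usable slope. Gimenes and Guerre (2022) obtain one by local polynomial smoothing, which requires a bandwidth.

Kono (2025) instead solves a linear program (LP) over polynomial coefficient functions, subject to the restriction that bid and valuation quantiles increase at every covariate value. His estimator is consistent whenever the degree diverges. Its distribution is derived when the degree is fixed and the true coefficients are polynomials. He suggests that too large a degree may slow convergence.

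This leads to a simple question: what happens if the sieve is removed? Without the restriction, the plug-in estimate of valuations would be useless. With it, the estimator would have no tuning parameter, and all smoothing would come from the economic model.

Our first result is that this smoothing suffices. Suppose the linear model is correct, the covariates are bounded, the bid coefficients are $C^2$, and the restriction holds strictly. Then, at interior quantiles, the sieve-free estimator of valuations attains the optimal pointwise and uniform rates for this smoothness. It does so while moving the KB bid coefficients by only $O_p((\log n/n)^{2/3})$.

Our second result is the limit distribution. It is defined by a projection problem on the real line, in which the covariate set determines the constraint and the conditional bid density determines the metric. We prove that this problem has a unique solution and that the resulting law is symmetric. For a polytope of covariate values, sample splitting then gives asymptotically exact confidence intervals.

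Our third result returns to the polynomial estimator. For degrees of at least $n^{1/2+\delta}$, it has the same rates and the same limit. Under our assumptions, no degree is therefore too large for these minimax rates. At a randomly chosen quantile level, degree $n^{1/3+\delta}$ is enough to match the sieve-free estimator.

The main difficulty is that the restriction couples all coefficients, so the convex minorant formulas of scalar isotonic estimation are unavailable. We instead mix the estimator with a strictly feasible function, using a weight that varies with the quantile index. We also use the fact that monotone bidding with $I$ bidders is subharmonicity in $\mathbb R^{2I}$.

We close with related work. Luo and Wan (2018) and Pinkse and Schurter (2019) give tuning-free estimators of valuations with cube-root rates and Chernoff limits. They take convex minorants of scalar functions and do not treat covariate effects that vary across quantiles. To our knowledge, the results below are the first rates and limit law for a tuning-free estimator of valuations with such effects. Matsuda and Wong (2026) project a scalar empirical quantile function onto convex functions, but leave aside the convergence of the resulting density.

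Our route to the limit, through tightness and uniqueness of a limiting optimality system, follows Groeneboom, Jongbloed and Wellner (2001). Groeneboom, Maathuis and Wellner (2008) use it for a different coupled system, arising from competing risks. Bounding uniform error by a local perturbation is an idea found in Dümbgen, Freitag and Jongbloed (2004), Schmidt-Hieber and Zamolodtchikov (2024), and Peng (2026). The comparison with KB is in the spirit of Kiefer and Wolfowitz (1976).

### 1.1 Motivating Example

Take the design in Section 1.1 of Kono (2025): two bidders, $Z\sim U[0,1]$, and valuations uniform on $[Z,Z+2]$. A fitted model is determined by its quantile curves at $z=0$ and $z=1$, and the restriction applies to each curve separately. The loss does not separate. In these coordinates its population Hessian is

$$H=\frac16\begin{pmatrix}2&1\\1&2\end{pmatrix},$$

so correcting one curve moves the other.

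Let $W$ be a two-sided planar Brownian motion with covariance $H^{-1}$. Let $(g_0,g_1)$ be the projection of $W(s)+(s^2,s^2)$ onto pairs of convex functions in the metric $H$, in the sense of Section 3. Theorem 4.3 and Brownian scaling show that the sieve-free estimate of the valuation quantile satisfies

$$n^{1/3}\big(\hat Q_V(u\mid z)-Q_V(u\mid z)\big)\Rightarrow u^{2/3}\big((1-z)g_0'(0)+zg_1'(0)\big),\qquad 0<u<1.$$

## 2 Shape-Constrained Estimation

### 2.1 The Model

We observe $L$ independent auctions. Each has $I\ge2$ symmetric risk-neutral bidders with independent private values. Number the bids $i=1,\dots,n$, where $n=LI$, and let $X_i\in\mathbb R^p$ be the covariate vector of the auction in which bid $i$ is placed. Both $I$ and $p$ are fixed. The bids are

$$B_i=X_i\cdot\beta(U_i),$$

where the $U_i$ are i.i.d. uniform on $[0,1]$ and independent of the covariates. A dot denotes the inner product and a prime the right derivative. For a function $b$, put

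$$\gamma_b(u):=b(u)+\frac{u}{I-1}\,b'(u).\tag{1}$$

In equilibrium, the valuation quantile function is $Q_V(u\mid x)=x\cdot\gamma(u)$ with $\gamma:=\gamma_\beta$ (Gimenes and Guerre (2022)).

**Assumption CV.** The covariates are i.i.d. across auctions and lie in a known compact set $\mathcal X\subset\{1\}\times\mathbb R^{p-1}$. The matrix $\Sigma:=\mathbb E[XX^\top]$ is nonsingular.

**Assumption SM.** We have $\beta\in C^2[0,1]^p$ and $x\cdot\gamma'(u)\ge c_0>0$ on $[0,1]\times\mathcal X$.

### 2.2 The Estimator

On bounded functions, (1) is inverted by

$$(\mathcal Tf)(u):=(I-1)\int_0^1f(us)s^{I-2}\,ds.$$

Let $\mathcal B$ consist of the functions $\mathcal Tf$ for which $f:[0,1)\to\mathbb R^p$ is bounded and right-continuous and $x\cdot f$ is nondecreasing for all $x\in\mathcal X$. For $b\in\mathcal B$, both $x\cdot b$ and $x\cdot\gamma_b$ are nondecreasing. Let $\mathcal B_J$ be the set of polynomials of degree less than $J$ in $\mathcal B$, and set $\mathcal B_\infty:=\mathcal B$.

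The LP (20) of Kono (2025), with its margin $\varepsilon$ equal to zero, minimizes $n^{-1}\sum_i\psi_i$ subject to

$$uB_i\le\psi_i+X_i\cdot\sigma(u)\ \text{ for all }(u,i),\qquad \int_0^1\sigma=0,\qquad\sigma'\in\mathcal B_J.$$

With the check function $\rho_u(y)=y(u-\mathbf 1\{y<0\})$, define

$$\ell_u(w):=\frac1n\sum_{i=1}^n\rho_u(B_i-X_i\cdot w),\qquad M_n(b):=\int_0^1\ell_u(b(u))\,du.$$

**Lemma 2.1.** *A feasible $\sigma$ is part of a solution to the LP if and only if $\sigma'$ minimizes $M_n$ over $\mathcal B_J$.*

On its feasible set, the LP thus uses the criterion of Frumento and Bottai (2016). For $J\in\mathbb N\cup\{\infty\}$, let $\hat\beta_J$ be any measurable choice of an element of $\mathcal B_J$ such that

$$M_n(\hat\beta_J)\le\inf_{\mathcal B_J}M_n+n^{-2},$$

and put $\hat\gamma_J:=\gamma_{\hat\beta_J}$. Exact solutions of the LP qualify. The tolerance allows for numerical error and removes any question of attainment when $J=\infty$.

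## 3 The Limit Problem

Let $K:=\{v:x\cdot v\ge0\text{ for all }x\in\mathcal X\}$, and let $K^*$ be its dual cone. Fix $u_0\in(0,1)$ and put

$$H:=\mathbb E\left[\frac{XX^\top}{X\cdot\beta'(u_0)}\right],\qquad\theta:=\frac{I-1}{u_0}\gamma'(u_0),\qquad Y(s):=W(s)+\frac{\theta s^2}{2},$$

where $W$ is a two-sided Brownian motion with covariance $H^{-1}\Sigma H^{-1}$.

We call $g:\mathbb R\to\mathbb R^p$ a *projection of $Y$* if there is a $C^2$ function $\Lambda:\mathbb R\to K^*$ such that:

- **(P1)** $x\cdot g$ is convex for every $x\in\mathcal X$;
- **(P2)** $\Lambda''=H(g-Y)$ and $\int\Lambda\cdot dg'=0$;
- **(P3)** $\sup_{|s|\le T}\|g(s)-\theta s^2/2\|=O(T^{2/3})$ and $\int_{-T}^T\|\Lambda\|=O(T^{7/3})$ as $T\to\infty$.

To see why the name fits, let $\tilde g$ satisfy (P1) and agree with $g$ outside a bounded interval. Integration by parts gives

$$\int(\tilde g-g)\cdot H(g-Y)=\int\Lambda\cdot d\tilde g'\ge0.$$

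Hence no local change of $g$ reduces its squared distance from $Y$ in the metric $H$.

**Theorem 3.1.** *Suppose that Assumptions CV, SM hold.*

1. *Almost surely, $Y$ has exactly one projection $g$, and $g$ is differentiable at zero.*
2. *The law of $g'(0)$ is symmetric about zero and is not a point mass.*
3. *If the convex hull of $\mathcal X$ is a polytope, then $x\cdot g'(0)$ has no atoms for any $x\in\mathcal X$.*

Even for $p=1$, $g$ is not the greatest convex minorant of $Y$. If $g\le Y$, then $\Lambda$ would be concave and nonnegative on $\mathbb R$, hence constant, which would force $g=Y$.

## 4 Asymptotic Properties

Throughout, $\delta>0$ is arbitrary and $J_n=\infty$ is allowed.

### 4.1 Rates of Convergence

Let $\hat\beta^{\rm KB}(u)$ be any minimizer of $\ell_u$.

**Theorem 4.1.** *Suppose that Assumptions CV, SM hold and $J_n\ge n^{1/2+\delta}$. Then $\hat\gamma_{J_n}(u_0)-\gamma(u_0)=O_p(n^{-1/3})$ for each $u_0\in(0,1)$. For each compact interval $\mathcal U\subset(0,1)$, there is a constant $C$ such that, with probability tending to one,*

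$$\sup_{\mathcal U}\|\hat\gamma_{J_n}-\gamma\|\le C\Big(\frac{\log n}n\Big)^{1/3},\qquad\sup_{\mathcal U}\|\hat\beta_{J_n}-\hat\beta^{\rm KB}\|\le C\Big(\frac{\log n}n\Big)^{2/3}.$$

*For a given covariate law, these statements are uniform over $\beta$ with a given $c_0$ and a given bound on $\|\beta\|_{C^2}$.*

The last bound is $o(n^{-1/2})$, so the bid coefficients keep the Gaussian limit of the KB process on $\mathcal U$. A standard testing argument shows that the rates for $\gamma$ are optimal.

**Proposition 4.2.** *Suppose that Assumptions CV, SM hold. Let $\mathcal N$ be a $C^2$ ball around $\beta$ whose members satisfy Assumption SM with $c_0/2$, and let $\mathcal U$ have positive length. There is $c>0$ such that, for large $n$ and every estimator $\tilde\gamma$,*

$$\sup_{b\in\mathcal N}\mathbb P_b\big(\|\tilde\gamma(u_0)-\gamma_b(u_0)\|\ge cn^{-1/3}\big)\ge c,\qquad\sup_{b\in\mathcal N}\mathbb P_b\Big(\sup_{\mathcal U}\|\tilde\gamma-\gamma_b\|\ge c\big(\tfrac{\log n}{n}\big)^{1/3}\Big)\ge c.$$

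### 4.2 Limit Distribution and Inference

**Theorem 4.3.** *Suppose that Assumptions CV, SM hold and $J_n\ge n^{1/2+\delta}$. For $u_0\in(0,1)$ and $g$ as in Theorem 3.1,*

$$\Big(n^{1/3}\big(\hat\gamma_{J_n}-\gamma\big)(u_0),\ n^{2/3}\big(\hat\beta_{J_n}-\hat\beta^{\rm KB}\big)(u_0)\Big)\Rightarrow\Big(\frac{u_0}{I-1}\,g'(0),\ g(0)\Big).$$

The limit depends on $H$ and $\theta$, but its symmetry makes it unnecessary to estimate them. We use the convex hull method of Kuchibhotla, Balakrishnan and Wasserman (2024).

**Corollary 4.4.** *Suppose that Assumptions CV, SM hold and the convex hull of $\mathcal X$ is a polytope. Fix $k\ge2$, $x\in\mathcal X$ and $u_0\in(0,1)$. Compute $x\cdot\hat\gamma_\infty(u_0)$ separately on $k$ disjoint groups of $\lfloor L/k\rfloor$ auctions. The interval between the smallest and the largest estimate has length $O_p(n^{-1/3})$ and covers $Q_V(u_0\mid x)$ with probability tending to $1-2^{1-k}$.*

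For example, six groups give asymptotic coverage $31/32$.

### 4.3 Smaller Degrees

**Theorem 4.5.** *Suppose that Assumptions CV, SM hold and $J_n\ge n^{1/3+\delta}$. If $U$ is uniform on $(0,1)$ and independent of the data, then $n^{1/3}\big(\hat\gamma_{J_n}(U)-\hat\gamma_\infty(U)\big)\to0$ in probability.*

## 5 Concluding Remarks

In the linear auction model, monotone bidding supplies the smoothing needed to estimate valuations at the minimax rates for $C^2$ bid coefficients. The polynomial sieve can then be treated as a numerical device.

The results concern interior quantiles and a restriction that holds strictly. If $\beta$ is known to be smoother, a tuned estimator can converge faster. For degrees between $n^{1/3+\delta}$ and $n^{1/2}$, we prove equivalence with the sieve-free estimator only at a random quantile level. Whether it holds at every fixed level is left open.

## A Notation

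Put

$$a:=n^{-1/3},\quad\lambda:=\frac{\log n}{n},\quad r:=\lambda^{1/3},\quad\tau:=\lambda^{17/12}=o(a^4),\quad\mu(u):=\min(u,1-u).$$

Since $\mathcal X$ spans $\mathbb R^p$, the formula $|v|:=\max_{x\in\mathcal X}|x\cdot v|$ defines a norm, and $K$ contains no line. Unless indicated, constants $c,C$ depend only on $I$, $\mathcal X$, $\Sigma$, $c_0$ and a bound on $\|\beta\|_{C^2}$. Define

$$H_n(u):=\frac1n\sum_i\frac{X_iX_i^\top}{X_i\cdot\beta'(u)},\qquad\xi(u):=H_n(u)^{-1}\frac1n\sum_iX_i\big(u-\mathbf 1\{U_i\le u\}\big),\qquad\bar\beta:=\beta+\xi,$$

with $\xi=0$ if $H_n$ is singular. The pointwise and total excess losses are

$$e_u(w):=\ell_u(w)-\min\ell_u,\qquad\mathcal E(b):=M_n(b)-\inf_{\mathcal B}M_n.$$

We abbreviate $e_u(b(u))$ to $e_u(b)$, and similarly for other functions indexed by $u$.

The letters $t$ and $u$ are always related by $u=t^2$. Let $d:=2I$, and let $\Delta=\partial_t^2+(d-1)t^{-1}\partial_t$ be the radial Laplacian of $\mathbb R^d$. Differentiating (1) gives

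$$\Delta[b(t^2)]=4(I-1)\,\gamma_b'(t^2),\tag{2}$$

in the sense of distributions if $b$ is not smooth.

Pathwise statements in Appendices B and C are made for large $n$ on the event $\Omega_n$ of Lemma D.1, whose probability tends to one. Appendix D uses nothing from Appendices B and C, and the results of Appendix B do not use the theorems.

## B Duality, Localization and Approximation

### B.1 Duality

**Lemma B.1.** *There are bounded measurable functions $S$ and $S_0$ such that, for all $u$, $w$ and $v\in(0,1)$,*

$$q_u(w):=\ell_u(w)-S(u)\cdot w-S_0(u)\ge0,\qquad\Pi(v):=\int_v^1\Big(1-\big(\tfrac vu\big)^{I-1}\Big)S(u)\,du\in K^*.$$

*Moreover, every $b\in\mathcal B$ satisfies*

$$\mathcal E(b)=\int_0^1q_u(b)\,du+\int_{(0,1)}\Pi\cdot d\gamma_b.\tag{3}$$

### B.2 Localization

Bernstein polynomials preserve monotonicity and converge boundedly at continuity points, and $\mathcal T$ maps polynomials to polynomials. We can therefore fix a polynomial $\check\beta\in\mathcal B$, of unrestricted degree, with $\mathcal E(\check\beta)\le n^{-3}$.

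Call $b^\circ\in C^2[0,1]^p$ a *benchmark* if $\|b^\circ\|_{C^2}\le\|\beta\|_{C^2}+1$ and $x\cdot\gamma_{b^\circ}'\ge c_0/2$ on $[0,1]\times\mathcal X$. Given a benchmark, write

$$D(t):=\check\beta(t^2)-b^\circ(t^2).$$

**Proposition B.2.** *There are constants $A,\kappa>0$ with the following property. Let $b^\circ$ be a benchmark, and let $\omega\in C^1[0,1]$ satisfy*

$$\omega\ge a,\qquad|\omega'|\le\kappa/A,\qquad|b^\circ(t^2)-\bar\beta(t^2)|\le\omega(t)^2.$$

*Then $|D|\le C\omega^2$ and $|D'|\le C\omega$ wherever $\mu(t)\ge2A\omega(t)$. Moreover, for $t_*\in[0,1]$ and $h_*\ge A\omega(t_*)$,*

$$\int_{|t-t_*|\le h_*}\big(e_u(\check\beta)+|\Pi(u)|\big)\,du\le Cn^{-3}+C\int_0^1\Big(1+\frac{|t-t_*|}{h_*}\Big)^{-8}\omega(t)^4\,du.$$

We use one global and one local benchmark.

**Corollary B.3.** *There are a benchmark $b^\circ$ and $h\asymp r$ such that:*

- *$|b^\circ-\bar\beta|\le Cr^2$ and $|\gamma_{b^\circ}-\gamma|\le Cr$ on $[0,1]$;*
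- *$|D|\le Cr^2$ and $|D'|\le Cr$ on $[2h,1-2h]$;*
- *$\int_{t\ge1-6h}e_u(\check\beta)\,du\le Cr^5$.*

**Corollary B.4.** *Fix $u_0\in(0,1)$. There are random variables $R_n=O_p(1)$ such that, for each $R$ and $T\ge1$ and for large $n$, the following hold on $\{R_n\le R\}$, with $V:=[u_0-Ta,u_0+Ta]$:*

$$\sup_V|\check\beta-\beta-\xi(u_0)|\le C_Ra^2T^{2/3},\qquad\sup_V|\check\beta'-\beta'|\le C_RaT^{1/3},\qquad\int_V|\Pi|\le C_Ra^5T^{7/3}.$$

*Here $C_R$ may depend on $R$ and $u_0$, but not on $T$.*

### B.3 Approximation

**Lemma B.5.** *Let $\mathcal U\subset(0,1)$ be a compact interval. For all $b\in\mathcal B$ and all intervals $V\subset\mathcal U$,*

$$\int_V\big(|b-\check\beta|\wedge1\big)^2du\le C_{\mathcal U}\big(\mathcal E(b)+n^{-3}+\tau\,\mathrm{length}(V)\big).$$

**Proposition B.6.** *There is $\alpha\in(0,1)$ such that, for each $\epsilon\in(0,1/9)$, large $n$, and all $J\ge n^{1/3}$,*

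$$\inf_{\mathcal B_J}\mathcal E\le C\big(r^5n^{-\alpha\epsilon}+n^{3\epsilon}r^2J^{-2}\big).$$

Taking $\epsilon<\delta/2$ gives the following, with deterministic bounds on $\Omega_n$:

$$\mathcal E(\hat\beta_{J_n})=o(a^5)\ \text{ if }J_n\ge n^{1/2+\delta},\qquad\mathcal E(\hat\beta_{J_n})=o(a^4)\ \text{ if }J_n\ge n^{1/3+\delta}.\tag{4}$$

## C Proofs

### C.1 Proof of Lemma 2.1

Let $b=\sigma'$. Since $\int\sigma=0$, we have $-\sigma(0)=\int_0^1(1-u)b(u)\,du$. Since $x\cdot b$ is nondecreasing,

$$\sup_u\big(uy-x\cdot\sigma(u)\big)=\int_0^1\big[(y-x\cdot b)_++(1-u)\,x\cdot b\big]du=\int_0^1\rho_u(y-x\cdot b)\,du+\frac y2.$$

After minimizing over $\psi$, the LP objective is therefore $M_n(b)$ plus a constant. ∎

### C.2 Proof of Theorems 3.1 and 4.3

**Step 1: uniqueness.** Let $(g_1,\Lambda_1)$ and $(g_2,\Lambda_2)$ satisfy (P1)–(P3) for the same path $Y$. Put $f=g_1-g_2$ and $\Lambda=\Lambda_1-\Lambda_2$. The measures $\Lambda_j\cdot dg_k'$ are nonnegative and vanish for $j=k$. Hence $\Lambda\cdot df'\le0$, while $\Lambda''=Hf$.

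Let $\eta\ge0$ be smooth, equal to one on $[-T,T]$, and supported in $[-2T,2T]$, with $|\eta^{(j)}|\le CT^{-j}$ for $j\le2$. Then

$$0\ge\int\eta\Lambda\cdot df'=\int\eta\,f\cdot Hf+\int(2\eta'\Lambda'+\eta''\Lambda)\cdot f.$$

The embedding $W^{2,2}(-2,2)\subset W^{1,2}(-2,2)$ is compact. Ehrling's inequality and scaling therefore give, for any $\epsilon>0$ and with norms over $[-2T,2T]$,

$$T^{-1}\|\Lambda'\|_{L^2}+T^{-2}\|\Lambda\|_{L^2}\le\epsilon\|\Lambda''\|_{L^2}+C_\epsilon T^{-5/2}\|\Lambda\|_{L^1}.$$

Put $Q(T)=\int_{-T}^T|f|^2$. The two displays, Young's inequality and (P3) yield

$$Q(T)\le\tfrac18Q(2T)+O(T^{-1/3}).$$

Since $Q(T)=O(T^{7/3})$ and $2^{7/3}<8$, iteration gives $Q(T)=O(T^{-1/3})$. As $Q$ is nondecreasing, $f=0$.

The triples $(Y,g,\Lambda)$ satisfying (P1)–(P3) form a Borel set. Where it is defined, $Y\mapsto g$ thus has an analytic graph and is universally measurable.

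**Step 2: rescaling.** With $u=u_0+as$, define

$$g_n[b](s):=\frac{b(u)-\beta(u)-\xi(u_0)}{a^2}+\frac{\theta s^2}2,\qquad\Gamma_n[b](s):=\frac{I-1}{au_0}\big(\gamma_b(u)-\gamma(u_0)\big),$$

$$Y_n:=g_n[\bar\beta],\qquad S_n(s):=\frac{S(u)}{a^2},\qquad\Lambda_n(s):=\frac{u_0\,\Pi(u)}{(I-1)a^4}.$$

Up to a term that is locally uniformly $o_p(1)$, $Y_n(s)-\theta s^2/2$ equals

$$H^{-1}(na)^{-1/2}\sum_iX_i\big(as-\mathbf 1\{U_i\le u_0+as\}+\mathbf 1\{U_i\le u_0\}\big).$$

This is a local empirical process with the limiting covariance of $W$. With auctions as the independent units, it is indexed by VC-type classes whose envelopes have bounded second moments and size $O(a^{-1/2})=o(\sqrt n)$. Its increments have variance $O(|s-s'|)$. Hence $Y_n\Rightarrow Y$ locally uniformly (van der Vaart and Wellner (1996), Theorem 2.11.22).

Take any subsequence. By the theorems of Prokhorov and Skorokhod, we may pass to a further one and realize the samples on a common space so that, almost surely, $Y_n\to Y$, $H_n(u_0)\to H$, $R_n$ is bounded, and $\Omega_n$ occurs eventually. Fix such an outcome.

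We use the following observation twice. Suppose $b_n\in\mathcal B$, the derivatives $g_n[b_n]'$ are locally bounded, and $g_n[b_n]\to g$ locally uniformly. By (1) and $\xi(u_0)=o(a)$, we have $\Gamma_n[b_n]-g_n[b_n]'\to0$ locally uniformly. Each $x\cdot\Gamma_n[b_n]$ is nondecreasing. Hence:

(∗) $g$ satisfies (P1), and $\Gamma_n[b_n]\to g'$ wherever $g$ is differentiable. The measures $d\Gamma_n[b_n]$ have locally bounded variation and converge vaguely to $dg'$.

**Step 3: existence.** By Corollary B.4, $g_n[\check\beta]$ and its derivative are locally bounded. Let $g$ be a subsequential limit. It satisfies (∗) and the first part of (P3).

For fixed $w$, the inequality $q_u(\check\beta(u)+a^2w)\ge0$ and Lemma D.1(b) give, locally uniformly in $s$,

$$S_n\cdot w\le a^{-4}q_u(\check\beta)+w\cdot H(g-Y)+\tfrac12w\cdot Hw+o(1).$$

By (3), the first term on the right has integral in $s$ at most $a^{-5}n^{-3}\to0$. Take $w$ to be $\pm\epsilon$ times each coordinate vector, and then let $\epsilon\downarrow0$. This shows that $S_n\to H(g-Y)$ in $L^1_{\rm loc}$.

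Differentiating the definition of $\Pi$ gives

$$\big((u/u_0)^{2-I}\Lambda_n'\big)'=(u/u_0)^{1-I}S_n.$$

Corollary B.4 gives $\int_{-T}^T|\Lambda_n|\le C_RT^{7/3}$ for large $n$. Together these make $\Lambda_n$ and $\Lambda_n'$ locally bounded. A subsequential limit $\Lambda$ takes values in $K^*$, solves $\Lambda''=H(g-Y)$, and satisfies (P3).

Finally, by (3) the nonnegative measure $\Lambda_n\cdot d\Gamma_n[\check\beta]$ has mass at most $a^{-5}n^{-3}$. So $\Lambda\cdot dg'=0$ by (∗). Thus $g$ is a projection of $Y$. By Step 1, $g_n[\check\beta]\to g$ along the whole sequence fixed in Step 2.

**Step 4: properties of $g$.** For fixed $s_0$, the path $Y(s_0+s)-Y(s_0)-\theta s_0s$ has the law of $Y$. Its projection is $g(s_0+s)-Y(s_0)-\theta s_0s$. So neither the law of $g'(s)-\theta s$ nor the probability of a kink at $s$ depends on $s$. There are only countably many kinks, so this probability is zero by Fubini's theorem.

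Reflecting $s\mapsto-s$ shows that $g'(0)$ is symmetric. If $g'(0)=0$ almost surely, then $g'(s)=\theta s$. Since $\theta$ is interior to $K$, (P2) would give $\Lambda=0$ and $g=Y$, which is impossible.

In the polytope case, $K$ is generated by finitely many nonzero vectors $w_j$. By (P2), $g'$ is locally constant outside the closed set $\bigcup_j\{w_j\cdot\Lambda=0\}$. We claim this set is null. Almost everywhere on $\{w_j\cdot\Lambda=0\}$ we have $w_j\cdot\Lambda''=0$. There, the nondegenerate Brownian motion $W_j:=w_j\cdot HW$ agrees with a locally Lipschitz function.

Consider the fraction of $s'\in[s,s+1/m]$ for which $|W_j(s')-W_j(s)|\le m^{-3/4}$. It tends to one as $m\to\infty$ at every density point $s$ belonging to the agreement set. For fixed $s$, however, its expectation tends to zero. By Fatou and Fubini, almost surely its lower limit is zero for almost every $s$. This proves the claim.

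On each of the countably many complementary intervals, $x\cdot(g'(s)-\theta s)$ is strictly decreasing. It therefore takes any given value on a null set of $s$. Its law does not depend on $s$, so that law has no atoms. Theorem 3.1 is proved.

**Step 5: the estimator.** Let $b_n=\hat\beta_{J_n}$. By (4) and Lemma B.5,

$$\int_{-T}^T\big(|g_n[b_n]-g_n[\check\beta]|\wedge1\big)^2ds\to0\quad\text{for every }T.\tag{5}$$

Apply Lemma D.2 to $b_n(t^2)-\beta(t^2)-\xi(u_0)$ on windows of length of order $a$, with $m$ of order $a^2$. Its hypotheses follow from (2), (5) and Corollary B.4. It shows that $g_n[b_n]$ and its derivative are locally bounded. Then (5) gives $g_n[b_n]\to g$ locally uniformly. By (∗),

$$n^{1/3}(\hat\gamma_{J_n}-\gamma)(u_0)=\frac{u_0}{I-1}\Gamma_n[b_n](0)\to\frac{u_0}{I-1}g'(0).$$

Since $\lambda^{3/4}=o(a^2)$, Lemma D.1(b) gives

$$n^{2/3}(\hat\beta_{J_n}-\hat\beta^{\rm KB})(u_0)=g_n[b_n](0)+o(1)\to g(0).$$

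The law of $g$ does not depend on the subsequence, so Theorem 4.3 follows. ∎

### C.3 Proof of Theorem 4.1

Write $b=\hat\beta_{J_n}$ and take $b^\circ$ from Corollary B.3. Let $t_0^2\in\mathcal U$. Apply (4), Lemma B.5 on a slightly larger interval, and Markov's inequality. They show that $|b-b^\circ|(t^2)\le Cr^2$ on $[t_0-r,t_0+r]$ outside a set of measure less than $r/4$.

By (2) and Lemma D.2, $|b-b^\circ|\le Cr^2$ and $|\gamma_b-\gamma_{b^\circ}|\le Cr$ at $t_0^2$. Corollary B.3 and Lemma D.1(b) now give both uniform bounds.

For the pointwise rate, repeat the argument on $\{R_n\le R\}$, with $b^\circ=\beta+\xi(u_0)$, with $a$ in place of $r$, and with Corollary B.4. All constants and probability bounds depend on $\beta$ only through $c_0$ and $\|\beta\|_{C^2}$. ∎

### C.4 Proof of Proposition 4.2

Let $\psi$ be smooth and supported in $(-1,1)$, with $\psi(0)=0$ and $\psi'(0)=1$. Add $\epsilon h^2\psi((u-u_j)/h)$ to the intercept of $\beta$. For small fixed $\epsilon$ and small $h$, the result lies in $\mathcal N$, and $\gamma(u_j)$ moves by an amount of order $h$.

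The conditional support of a bid is unchanged. Its density changes by $O(h)$ on a set of probability $O(h)$. The Kullback–Leibler divergence between the sample laws is therefore at most $Cnh^3$.

Two hypotheses at bounded divergence cannot be tested with vanishing error. Neither can $m\to\infty$ hypotheses within divergence $(\log m)/10$ of a common one (Tsybakov (2009), Theorems 2.2 and 2.5). For the first claim take $h=a$ and one bump at $u_0$. For the second, take $h$ to be a small multiple of $r$ and use $m\asymp1/h$ disjoint bumps in $\mathcal U$. ∎

### C.5 Proof of Corollary 4.4 and Theorem 4.5

By Theorems 3.1 and 4.3, each group estimate exceeds the truth with probability tending to $1/2$, and falls below it with probability tending to $1/2$. The interval misses exactly when all $k$ independent estimates lie strictly on one side. This gives the coverage, and Theorem 4.1 gives the length.

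For Theorem 4.5, integrate the left side of (5) over $u_0$ in a compact subinterval of $(0,1)$. By Fubini's theorem, Lemma B.5 and (4), the result on $\Omega_n$ is at most

$$CTa^{-4}\big(\mathcal E(\hat\beta_{J_n})+n^{-3}+\tau\big)=o(1).$$

Every subsequence thus has a further one along which (5) holds in probability for almost every $u_0$. For such $u_0$, include these integrals, with $T\in\mathbb N$, in the representation of Step 2 of Section C.2. Step 5 then shows that $\Gamma_n[\hat\beta_{J_n}](0)$ and $\Gamma_n[\hat\beta_\infty](0)$ have the same almost sure limit. Their difference tends to zero in probability, and dominated convergence in $u_0$ completes the proof. ∎

### C.6 Proof of Lemma B.1

We have

$$M_n(b)=\max_\pi\int_0^1\frac1n\sum_i(u-\pi_i(u))\big(B_i-X_i\cdot b(u)\big)\,du,$$

where $\pi$ ranges over the weak-∗ compact convex set of measurable maps into $[0,1]^n$. The integral is affine and continuous in $\pi$, and in $b\in L^1$. The minimax theorem of Sion (1958) therefore gives a $\pi$ for which its infimum over $\mathcal B$ equals $\inf_{\mathcal B}M_n$.

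For this $\pi$, write the integrand as $S_0(u)+S(u)\cdot b(u)$. Then $q_u\ge0$. Since $\mathcal B$ is a cone containing all constants,

$$\int S\cdot b\ge0\ \text{ on }\mathcal B,\qquad\int S=0,\qquad\inf_{\mathcal B}M_n=\int S_0.$$

Integration by parts gives $b(u)=b(0)+\int_{(0,u)}(1-(v/u)^{I-1})\,d\gamma_b(v)$. Hence $\int S\cdot b=\int\Pi\cdot d\gamma_b$, which proves (3). Taking $\gamma_b=w\mathbf 1_{[v,1)}$ with $w\in K$ shows that $\Pi(v)\in K^*$. ∎

### C.7 Proof of Proposition B.2

We choose $\kappa\le1/10$ first and $A\ge2$ afterwards. By (2), $\Delta(x\cdot D)\ge-N$ for a constant $N$. Put

$$\Psi(t):=\min\big(|D(t)|^{1/2},\mu(t)\big).$$

For a constant $\nu\ge0$, call $h=\nu+A\omega$ *admissible* if $\Psi\le h$ on $[0,1]$. Note that $|h'|\le\kappa$.

**Step 1: a weighted inequality.** Let $h$ be admissible. If $\mu(t)\ge2h(t)$, then $\mu>h$, and hence $|D|\le h^2$, within distance $h(t)/2$ of $t$. Lemma D.2 gives

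$$|D|\le h^2\quad\text{and}\quad|D'|\le Ch\qquad\text{on }\{\mu\ge2h\}.\tag{6}$$

Fix $t_*$ and put $h_*=h(t_*)$. Define

$$\eta_0(t):=\big(1+\kappa^2(t-t_*)^2/h_*^2\big)^{-4},\qquad\zeta:=(\log\eta_0)'.$$

Since $h(t)\le h_*+\kappa|t-t_*|$, we have $|\zeta|\le C\kappa/h$ and $|\zeta'|\le C\kappa^2/h^2$.

We flatten this weight where (6) is unavailable. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,2]$ and to one on $[3,\infty)$. Set

$$\chi(t):=\chi_0\Big(\frac t{h(t)}\Big)\chi_0\Big(\frac{1-t}{h(t)}\Big),\qquad\eta(t):=\exp\int_{t_*}^t\chi\zeta.$$

The bound $|h'|\le1/10$ gives $|\chi'|\le C/h$ and $\int_{\{\mu<3h\}}dt/h\le C$. Hence

$$\eta_0\le\eta\le\min(1,C\eta_0),\qquad|\eta'|\le C\kappa\eta/h,\qquad|\Delta\eta|\le C\kappa\eta/h^2,$$

and $\eta$ is locally constant on $\{\mu<2h\}$. These constants depend on neither $\kappa$ nor $A$.

Consider $b(u):=(1-\eta(t))\check\beta(u)+\eta(t)b^\circ(u)$. It is $C^2$ because $\eta$ is constant near zero. By (2),

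$$\gamma_b'=(1-\eta)\gamma_{\check\beta}'+\eta\gamma_{b^\circ}'-\frac{2\eta'D'+D\,\Delta\eta}{4(I-1)}.$$

By (6), the last term has norm at most $C\kappa\eta$. Fix $\kappa$ so small that $x\cdot\gamma_b'\ge c_0\eta/4$ for all $x\in\mathcal X$. Then $b\in\mathcal B$.

Where $\Pi\ne0$, the vector $\gamma_b'-(c_0\eta/4)\Pi/|\Pi|$ lies in $K$. So $\Pi\cdot\gamma_b'\ge c\eta|\Pi|$. By (3) and the convexity of $\ell_u$,

$$c\int\eta|\Pi|\,du\le\mathcal E(b)\le n^{-3}+\int\eta\big(e_u(b^\circ)-e_u(\check\beta)\big)du.$$

Lemma D.1(d) gives $e_u(b^\circ)\le C\omega^4$. Therefore, with $C$ independent of $A$,

$$\int\eta_0\big(e_u(\check\beta)+|\Pi|\big)du\le Cn^{-3}+C\int\eta_0\,\omega^4du.\tag{7}$$

**Step 2: $A\omega$ is admissible.** Otherwise $\nu:=\max(\Psi-A\omega)$ is positive, and is attained at some $t_*$. Then $h=\nu+A\omega$ is admissible, and

$$Aa\le h_*\le\mu(t_*),\qquad|D(t_*)|\ge h_*^2.$$

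Choose $c_1\in(0,1/4)$ with $C_1(c_1+Nc_1^2)<1$, where $C_1$ is the constant of Lemma D.2. That lemma, with $s=c_1h_*$ and $m=c_1h_*^2$, shows that $|D|>c_1h_*^2$ on a subset of $[t_*-s,t_*+s]$ of measure at least $s/4$.

On this subset $\omega\le2h_*/A$, so $|\check\beta-\bar\beta|\ge c_1h_*^2/2$ for large $A$. Also $\mu(t^2)\ge h_*^2/4\ge a^2$ there. By Lemma D.1(c) and $du=2t\,dt$, the left side of (7) is at least $ch_*^5t_*$.

On the right side, use

$$\omega(t)\le\frac{h_*+|t-t_*|}{A},\qquad t\le t_*\Big(1+\frac{|t-t_*|}{h_*}\Big),\qquad n^{-3}\le a^6\le A^{-6}h_*^5t_*.$$

These bound it by $CA^{-4}h_*^5t_*$, a contradiction for large $A$.

Thus every $\nu+A\omega$ is admissible. The first claim is (6) with $\nu=0$. The second is (7) with $\nu=h_*-A\omega(t_*)$. ∎

### C.8 Proof of Corollaries B.3 and B.4

Extend $\xi$ by zero. Let $\xi^\circ$ be its convolution with a smooth, compactly supported probability density scaled to width $Rr$. By Lemma D.1(a),

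$$|\xi^\circ-\xi|\le CR^{1/2}r^2,\qquad|(\xi^\circ)'|\le CR^{-1/2}r,\qquad|(\xi^\circ)''|\le CR^{-3/2}.$$

For a large constant $R$, $b^\circ=\beta+\xi^\circ$ is a benchmark. Apply Proposition B.2 with $\omega$ a constant multiple of $r$, $h=A\omega$, $t_*=1$ and $h_*=6h$. This proves Corollary B.3.

For Corollary B.4, put $t_0=\sqrt{u_0}$ and take

$$b^\circ=\beta+\xi(u_0),\qquad\omega_R(t)=a\big(R^2+(t-t_0)^2/a^2\big)^{1/6}.$$

For $R$ above a constant $R_0$, we have $\omega_R\ge a$ and $|\omega_R'|\le R^{-2/3}\le\kappa/A$. Let $R_n$ be the least integer $R\ge R_0$ such that $|\xi(t^2)-\xi(u_0)|\le\omega_R(t)^2$ for all $t$.

Condition on covariates whose sample second moment matrix is at least $\Sigma/2$. Symmetrization and Doob's inequality give

$$\mathbb E\sup_{|u-u_0|\le s}|\xi(u)-\xi(u_0)|\le C\sqrt{s/n}.$$

Apply Markov's inequality on $\{|t-t_0|\le Ra\}$ and on the dyadic shells around it. This gives

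$$\mathbb P(R_n>R)\le C\sum_{j\ge0}(2^jR)^{1/2-2/3}+o(1),$$

so $R_n=O_p(1)$. On $\{R_n\le R\}$, apply Proposition B.2 with $\omega_R$, $t_*=t_0$ and $h_*=Ta\max(AR^{1/3},1/t_0)$. ∎

### C.9 Proof of Lemma B.5

Put

$$j_u(w):=\ell_u(\check\beta(u)+w)+\ell_u(\check\beta(u))-2\ell_u(\check\beta(u)+w/2).$$

By convexity, $j_u$ is nonnegative and nondecreasing along rays from the origin. Since $(b+\check\beta)/2\in\mathcal B$,

$$\int_0^1j_u(b-\check\beta)\,du\le\mathcal E(b)+n^{-3}.$$

On $\mathcal U$ we have $|\check\beta-\bar\beta|\le Cr^2$ by Corollary B.3. Since $\lambda^{1/12}r^4=\tau$, Lemma D.1(b) gives $j_u(w)\ge c|w|^2-C\tau$ for $|w|\le c_{\mathcal U}$. Monotonicity along rays extends this to $j_u(w)\ge c_{\mathcal U}'(|w|\wedge1)^2-C\tau$ for all $w$. Integrate over $V$. ∎

### C.10 Proof of Proposition B.6

Take $b^\circ$, $D$ and $h$ from Corollary B.3. We modify $\check\beta$ near both endpoints and then convolve it with a polynomial kernel.

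**Step 1: the upper endpoint.** We use the hole-filling device of Widman (1971). Put $E(s):=\int_{t\ge1-s}e_u(\check\beta)\,du$, so that $E(6h)\le Cr^5$. For $hn^{-\epsilon}\le s\le2h$, Lemma D.1(c) gives

$$\int_{1-3s}^{1-s}(|D|\wedge s)^2dt\le\frac{s\,m_s^2}5,\qquad m_s^2:=C\Big(\frac{E(3s)-E(s)}s+r^4\Big).$$

Here $cs^2\le m_s\le Cr^2n^{\epsilon/2}<s$. Markov's inequality and Lemma D.2 yield

$$|D(1-2s)|+s|D'(1-2s)|\le Cm_s.\tag{8}$$

Define $b_s\in\mathcal B$ by holding $\gamma_{\check\beta}$ constant for $t\ge1-2s$. It agrees with $\check\beta$ for $t\le1-2s$. Beyond that point, $D_s(t):=(b_s-b^\circ)(t^2)$ solves $\Delta D_s=O(1)$ with initial data bounded by (8). Thus $|D_s|+s|D_s'|\le Cm_s$ on $[1-2s,1]$. By Lemma D.1(d),

$$0\le\mathcal E(b_s)\le n^{-3}-E(2s)+Cs\,m_s^2.\tag{9}$$

Hence $E(s)\le C(E(3s)-E(s)+sr^4)$. Rearranging, $E(s)\le3^{-\alpha}E(3s)+sr^4$ for some $\alpha\in(0,1)$. Iteration gives $E(s)\le Cr^5(s/r)^\alpha$.

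Now fix $s=hn^{-\epsilon}$. By (9), $\mathcal E(b_s)\le Cr^5n^{-\alpha\epsilon}$. Combining Corollary B.3, (8) at all scales between $s$ and $h$, and the bound on $[1-2s,1]$, we get

$$|D_s|\le Cr^2n^{\epsilon/2},\qquad|D_s'|\le Crn^{3\epsilon/2}\le C\qquad\text{on }[2h,1].\tag{10}$$

**Step 2: the lower endpoint.** Put $\tilde b(u):=b_s(\max(u,4h^2))$. The function $\gamma_{\tilde b}$ is constant below $4h^2$, jumps there by an element of $K$, and then equals $\gamma_{b_s}$. So $\tilde b\in\mathcal B$, and $|\gamma_{\tilde b}|\le C$ by (10).

On $[0,4h^2]$ we have $|\tilde b-b^\circ|\le Cr^2$. By Lemma D.1(d), this change adds at most $Cr^6$ to the loss. Hence $\mathcal E(\tilde b)\le Cr^5n^{-\alpha\epsilon}$.

**Step 3: convolution.** Extend $\tilde b$ and $b^\circ$ to $u>1$ by holding $\gamma_{\tilde b}$ and $\gamma_{b^\circ}$ constant. For $z\in\mathbb R^d$, put

$$F(z):=\tilde b(\|z\|^2),\qquad F^\circ(z):=b^\circ(\|z\|^2).$$

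By (2), $\Delta F$ is a $K$-valued measure supported in the unit ball.

Let $m\asymp J$ be the largest odd integer with $(d+4)(m-1)\le2J-4$. Let $\phi$ be the Jackson-type probability density on $\{\|y\|\le2\}$ proportional to

$$\Big(\frac{\sin(m\arcsin(\|y\|/2))}{\|y\|}\Big)^{d+4}.$$

On that ball, $\phi$ is a nonnegative radial polynomial of degree at most $2J-4$. The ratio in parentheses is $O(\min(m,1/\|y\|))$, and is at least $cm$ for $\|y\|\le1/m$. Hence $\int\|y\|^2\phi\le CJ^{-2}$.

Write $(\phi*F)(z)=b^J(\|z\|^2)$. On the unit ball, its Laplacian $\phi*\Delta F$ is a $K$-valued radial polynomial of degree at most $2J-4$. Radial harmonic functions on the ball are constant, so $b^J\in\mathcal B_J$.

The gradient of $F^\circ$ is Lipschitz on $\{\|z\|\le3\}$, and $F-F^\circ$ is harmonic outside the unit ball. By (10) and Step 2,

$$|F-F^\circ|(z)\le C\big(r^2n^{3\epsilon}+(\|z\|-1)_+^2\big).$$

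Since $\phi$ is even and $J\ge n^{1/3}$, it follows that

$$\sup_{[0,1]}\big(|b^J-\bar\beta|+|\tilde b-\bar\beta|\big)\le C(r^2n^{3\epsilon}+J^{-2})\le Cr^2n^{3\epsilon}.\tag{11}$$

**Step 4: the integrated error.** Let $\Phi(z)=-c\|z\|^{2-d}$ be the fundamental solution of the Laplacian, and put $k:=\phi*\Phi-\Phi$. Since $\Phi$ is subharmonic, and harmonic away from the origin, $k$ is nonnegative and supported in $\{\|z\|\le2\}$. It is radial and satisfies $\Delta k=\phi-\delta_0$. Therefore

$$\phi*F-F=k*\Delta F,\qquad\int k=\frac1{2d}\int\|y\|^2\phi\le CJ^{-2}.$$

The map $z\mapsto\|z\|^2$ carries $\|z\|^{2-d}dz$ to a multiple of $du$. By (2), it carries $\|z\|^{2-d}\Delta F(dz)$ to a multiple of $d\gamma_{\tilde b}$. Superharmonicity gives $k*\|\cdot\|^{2-d}\le(\int k)\|\cdot\|^{2-d}$. Thus, for $x\in\mathcal X$,

$$\int_0^1|x\cdot(b^J-\tilde b)|\,du\le C\int\|z\|^{2-d}\,x\cdot(k*\Delta F)\,dz\le CJ^{-2}\int x\cdot d\gamma_{\tilde b}\le CJ^{-2}.$$

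Using $p$ linearly independent points of $\mathcal X$, we obtain $\int_0^1|b^J-\tilde b|\le CJ^{-2}$. Lemma D.1(d) and (11) now give $\mathcal E(b^J)\le\mathcal E(\tilde b)+Cn^{3\epsilon}r^2J^{-2}$. ∎

## D Useful Lemmas

The first lemma is a version of the classical Bahadur expansion that keeps track of quantile levels near zero and one.

**Lemma D.1.** *Under Assumptions CV, SM, there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which $H_n(\cdot)$ is uniformly positive definite and Lipschitz, and the following hold.*

*(a) $\xi(0)=\xi(1)=0$ and $|\xi(u)-\xi(u')|\le C(\sqrt{\lambda|u-u'|}+\lambda)$.*

*(b) If $\mu(u)\ge a^2$, every minimizer of $\ell_u$ is within $C\lambda^{3/4}$ of $\bar\beta(u)$. Moreover, for $|v|\le c\mu(u)$,*

$$\big|e_u(\bar\beta(u)+v)-\tfrac12v\cdot H_n(u)v\big|\le C\big(|v|^3+\lambda^{1/12}|v|^2+\tau\big).$$

*(c) If $\mu(u)\ge a^2$, then $e_u(\bar\beta(u)+v)\ge c(|v|\wedge\mu(u))^2-C\tau$ for all $v$.*

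*(d) For all $u\in[0,1]$ and all $v,w$, we have $e_u(\bar\beta(u)+v)\le C(|v|^2+a^4)$ and*

$$|\ell_u(\bar\beta(u)+v)-\ell_u(\bar\beta(u)+w)|\le C(|v|+|w|+a^2)\,|v-w|.$$

*Proof.* From $\beta=\mathcal T\gamma$ we get $x\cdot\beta'\ge c_0/2$. So the conditional bid density is bounded above and below, and Lipschitz, on its support. Condition on covariates with $n^{-1}\sum X_iX_i^\top\ge\Sigma/2$. This gives the claims about $H_n$.

Let $G_n(w):=n^{-1}\sum X_i\mathbf 1\{B_i\le X_i\cdot w\}$. Let $G$ be its conditional mean, $Z_n:=G_n-G$, and $\bar X:=n^{-1}\sum X_i$. Then $G_n(w)-u\bar X$ is a subgradient of $\ell_u$ at $w$. With probability tending to one,

$$|Z_n(w_1)-Z_n(w_2)|\le C\big(\sqrt{\lambda|w_1-w_2|}+\lambda\big)\tag{12}$$

on the ball of radius $\sup|\beta|+2$. For pairs in a $1/n$-net, this follows from Bernstein's inequality and a union bound, because each summand has variance at most $C|w_1-w_2|$. The same union bound shows that, for each net point $w$, at most $C\log n$ observations have $|B_i-X_i\cdot w|\le1/n$. This extends (12) to the ball.

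Since $\xi(u)=-H_n(u)^{-1}Z_n(\beta(u))$, part (a) follows.

If $\mu(u)\ge a^2$, then $|\xi(u)|\le C\sqrt{\lambda\mu(u)}=o(\mu(u))$. For $|v|\le c\mu(u)$, each $X_i\cdot(\bar\beta(u)+v)$ thus lies in the conditional support. A Taylor expansion of $G$ and (12) give

$$G_n(\bar\beta(u)+v)-u\bar X=H_n(u)v+O\big(|v|^2+\lambda^{1/4}|v|+\lambda^{3/4}\big).\tag{13}$$

Integrate (13) along rays. For large $C$, the loss on the sphere $|v|=C\lambda^{3/4}$ exceeds its value at $v=0$. By convexity, all minimizers lie inside this sphere, and $e_u(\bar\beta)\le C\lambda^{3/2}$. With $\lambda^{3/4}|v|\le\lambda^{1/12}|v|^2+\tau$, this proves (b).

For $|v|\le c\mu(u)$, (c) follows from (b) after decreasing $c$. For larger $v$, let $v_0$ be the point on the same ray with $|v_0|=c\mu(u)$. Convexity gives $e_u(\bar\beta+v_0)\le e_u(\bar\beta)+e_u(\bar\beta+v)$, which proves (c).

For (d), note first that $|G_n(\bar\beta(u))-u\bar X|\le Ca^2$ for all $u$. If $\mu(u)\ge a^2$, this follows from (13). Otherwise it follows from $|\xi(u)|\le a^2$ and (12). By (12) and the boundedness of $G_n$,

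$$|G_n(\bar\beta(u)+v)-u\bar X|\le C(|v|+a^2)\quad\text{for all }v.$$

This is the Lipschitz bound.

It remains to show that $e_u(\bar\beta)\le Ca^4$ when $\mu(u)<a^2$. The map $u\mapsto e_u(\beta(0))$ is convex, since $\ell_u(w)$ is affine in $u$. It vanishes at $u=0$. On $[0,a^2]$ we have $|\bar\beta(u)-\beta(0)|\le Ca^2$, so $e_u(\beta(0))$ and $e_u(\bar\beta)$ differ by at most $Ca^4$. By (b), both are at most $Ca^4$ at $u=a^2$. By convexity, this holds on all of $[0,a^2]$. The upper endpoint is symmetric. ∎

**Lemma D.2.** *Let $0<s\le t_0/2$ and $N\ge0$. Let $\varphi:[t_0-s,t_0+s]\to\mathbb R^p$ be continuous, with $\Delta(x\cdot\varphi)\ge-N$ in the sense of distributions for all $x\in\mathcal X$. If $|\varphi|\le m$ outside a set of measure less than $s/4$, then*

$$|\varphi(t_0)|+s|\varphi'(t_0)|\le C_1(m+Ns^2),$$

*where $C_1$ depends only on $I$.*

*Proof.* Let $\psi$ solve $\Delta\psi=1$ with $\psi(t_0)=\psi'(t_0)=0$, so that $|\psi|\le Cs^2$. For $x\in\mathcal X$, the function $x\cdot\varphi+N\psi$ is convex in the variable

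$$y(t)=\int_{t_0}^t(t_0/v)^{d-1}dv,$$

whose derivative lies between $2^{1-d}$ and $2^{d-1}$.

Choose a point with $|\varphi|\le m$ in the interior of each of the four intervals $t_0\pm[0,s/4]$ and $t_0\pm[3s/4,s]$. The chord through the two left points and the chord through the two right points have slopes of absolute value at most $C(m+Ns^2)/s$. By convexity, these slopes enclose the derivative between the two inner points. This bounds both the derivative and the value at $t_0$. Take the maximum over $x$. ∎
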